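# A maximum principle for sparse optimal control with intermediate constraints and arbitrarily many interval budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L_0$-optimal control problems with $C^1$ data and finitely many state constraints at intermediate times. The control also obeys an arbitrary family of budgets, each of which bounds its on-time in an interval from above or below. Without any constraint qualification, we prove an integral maximum principle whose nontriviality condition does not involve the budgets. A pointwise maximum condition with a bounded multiplier follows if every interval has one of finitely many lengths, has one of finitely many endpoints, or meets a uniform Slater condition. These results contain and sharpen the maximum principle of Kumar, Srikant, Chatterjee and Nagahara. Examples show that the multiplier need not have bounded variation, that "finitely many" cannot become "countably many", and that intervals cannot be replaced by unions of two intervals.

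## 1. Introduction

This article concerns control problems in which the time spent with the actuator switched on is both penalized and rationed. The penalty is the $L_0$ cost of maximum hands-off control [NQN16]. The rationing is by *budgets*: bounds on the on-time within given intervals, called *windows*. In addition, the state is constrained at finitely many, possibly free, times $t_0<\dots<t_\nu$. Kumar, Srikant, Chatterjee and Nagahara [KSCN20] obtained a Pontryagin maximum principle (PMP) for the $\nu$ windows $[t_0,t_k]$, using the reduction in [DK11]. The multiprocess theory of [CV89] also covers finitely many intermediate constraints. It allows data that are nonsmooth in the state, which we do not.

Applications call for more windows. A duty cycle limits the on-time in every window of a given length, and a requirement of regular excitation bounds the same quantity from below. Such budgets can be written as constraints on an extra state, but their multipliers then enter the nontriviality condition, and the PMP may hold for every admissible process. In [KSCN20] this happens as soon as one budget is an equality. The nondegenerate principles of [AA97, FFV99, FF15] for state constraints rely on controllability or inward pointing conditions, and there is no inward direction where upper and lower budgets meet. The recent sparse PMP of [GK26] treats a continuum of terminal constraints for uncertain linear systems, and its measure multiplier also enters the nontriviality condition.

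The closest result is due to Wachsmuth [Wac22]. For elliptic problems with a single budget and no state constraints, he uses Lyapunov's theorem to construct variations that respect the budget. He derives an integral maximum principle from them, and then a pointwise one. We follow this plan. However, Lyapunov's theorem preserves only finitely many integrals, so both steps need another argument when there are infinitely many windows.

Our first contribution, Theorem 2.2, is an integral PMP for any family of windows. Its proof mixes two controls along the *level sets* of the difference of their accumulated on-times. The on-time of the mixture then lies between those of the two controls on all intervals at once. Composing a difference of functions with a monotone contraction is a known device in nonlinear potential theory [BP79]; here it is combined with Lyapunov's theorem. Versions of that theorem under a one-sided pointwise constraint appear in [AC94, CCO13]. The passage from variations to multipliers follows [Eke74, LY95].

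Our second contribution, Theorem 2.3, is a pointwise PMP with a bounded price for on-time. It covers two-sided cumulative budgets at all instants, and sliding windows of finitely many lengths, with no Slater point. We know of no earlier result of either kind for infinitely many budgets without a constraint qualification. The statements are in §2, the proofs in §3, and examples in §4.

## 2. Problem Formulation

Let $U\subset\mathbb R^r$ be a Borel set containing $0$ and at least one other point. Put $\chi(0)=0$ and $\chi(v)=1$ for $v\ne0$. A *process* consists of a measurable $u:[0,T]\to U$, an absolutely continuous solution $x:[0,T]\to\mathbb R^d$ of
$$\dot x(t)=f(t,x(t),u(t)),$$
and times $0\le t_0<\dots<t_\nu\le T$, where $\nu\ge1$. Each $t_k$ is either prescribed or free. We write $\gamma=((t_k,x(t_k)))_{k=0}^\nu$.

The map $f$ is Borel, and $C^1$ in $(t,x)$. On bounded sets of $(t,x)$, the map and this derivative are bounded and uniformly continuous in $(t,x)$, uniformly in $u$. This holds, for example, if $U$ is compact and $f,f_t,f_x$ are continuous. The scalar function $\ell$ and the finite-dimensional maps $h,g$ below are $C^1$.

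Let $I$ be any index set. For $i\in I$, let $b_i\in\mathbb R$, and let each of $s_i,s_i'$ be either a constant in $[0,T]$ or one of the free times. Our problem is
$$
\begin{aligned}
\text{minimize}\quad&J=\lambda\int_{t_0}^{t_\nu}\chi(u(t))\,dt+\ell(\gamma)\\
\text{subject to}\quad&h(\gamma)=0,\quad g(\gamma)\le0,\\
&\int_{s_i}^{s_i'}\chi(u(t))\,dt\le b_i\quad\text{for all }i\in I,
\end{aligned}\tag{OCP}
$$
where $\lambda\ge0$. The integrals are oriented, so $s_i'<s_i$ expresses a lower bound. Equalities are pairs of inequalities. Integrals without limits are over $[0,T]$.

**Definition 2.1.** A process is *admissible* if it meets these constraints. An admissible process $(x^*,u^*,\gamma^*)$ is a *local minimizer* if, for some $\varepsilon>0$, it minimizes $J$ among admissible processes with
$$\|x-x^*\|_\infty\le\varepsilon,\qquad \sup_t\Big|\int_0^t(\chi(u)-\chi(u^*))\Big|\le\varepsilon,\qquad\max_k|t_k-t_k^*|\le\varepsilon .$$

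Fix a local minimizer, put $a^*=\chi(u^*)$, and from now on evaluate $s_i,s_i'$ at the optimal times. The budgets define the closed convex set
$$\mathcal B=\Big\{a\in L^1(0,T):\int_{s_i}^{s_i'}a\le b_i\text{ for all }i\in I\Big\}.$$

Let $K\subset[0,T]$ be a closed set containing $0$, $T$, the prescribed times and all constant window endpoints. Let $G_j$ be the finitely many components of $[0,T]\setminus K$ that contain some $t_k^*$, and let $G$ be their union. A *clock rate* is a bounded measurable $z\ge0$ with $z=1$ off $G$ and $\int_{G_j}z=|G_j|$ for all $j$. If all times are prescribed, then $G=\emptyset$ and $z\equiv1$.

Finally, let $\mathcal F$ be the set of $k$ such that $t_k$ is free, the variable $t_k$ is not used as a window endpoint, and $t_k^*\in(0,T)\setminus\overline G$. We write $\Delta\varphi(t)=\varphi(t+)-\varphi(t-)$.

**Theorem 2.2.** *Let $(x^*,u^*,\gamma^*)$ be a local minimizer of (OCP). There are $\eta\in\{0,1\}$, vectors $\alpha,\beta$, and a piecewise Lipschitz map $(q,p):[0,T]\to\mathbb R\times\mathbb R^d$, with jumps only at the $t_k^*$, such that, with*
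$$L=\eta\ell+\langle\alpha,h\rangle+\langle\beta,g\rangle,$$
$$H(t,v)=q(t)+\langle p(t),f(t,x^*(t),v)\rangle-\eta\lambda\mathbf 1_{[t_0^*,t_\nu^*]}(t)\chi(v),$$
$$H_0(t)=H(t,0),\qquad H_1(t)=\sup_{v\in U\setminus\{0\}}H(t,v),$$
*the following hold.*

- **(2.2-a)** *Nontriviality: $(\eta,\alpha,\beta)\ne0$.*
- **(2.2-b)** *Nonnegativity and complementary slackness: $\beta\ge0$ and $\langle\beta,g(\gamma^*)\rangle=0$.*
- **(2.2-c)** *Adjoint equations: $\dot p=-f_x(t,x^*,u^*)^\top p$ and $\dot q=-\langle p,f_t(t,x^*,u^*)\rangle$ a.e.*
- **(2.2-d)** *Transversality: $\Delta p(t_k^*)=L_{x(t_k)}(\gamma^*)$ and $\Delta q(t_k^*)=L_{t_k}(\gamma^*)$ for $k=0,\dots,\nu$. Here $p(0-)=p(T+)=0$ and $q(T+)=0$, while $q(0-)$ is unrestricted.*
- **(2.2-e)** *Integral maximum condition: for every clock rate $z$ and every measurable $v:[0,T]\to U$ with $z\chi(v)\in\mathcal B$,*
$$\int z(t)H(t,v(t))\,dt\le\int H(t,u^*(t))\,dt .$$
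- **(2.2-f)** *Switching inequality: $\Delta H_0(t_k^*)\,\Delta H_1(t_k^*)\le0$ for $k\in\mathcal F$.*

With $z\equiv1$, condition (2.2-e) says that $u^*$ maximizes $\int H$ among all controls within budget. The other clock rates account for free times outside $K$, and (2.2-f) concerns free times inside $K$. A free time in $K$ with $k\notin\mathcal F$ is treated as if it were prescribed.

The pointwise form needs a hypothesis on the windows.

**(R)** There are finite sets $\mathcal A,\mathcal L\subset[0,T]$, a number $\kappa>0$, and a $[0,1]$-valued $\bar a\in\mathcal B$ such that each $i\in I$ satisfies at least one of
$$\{s_i,s_i'\}\cap\mathcal A\ne\emptyset,\qquad|s_i'-s_i|\in\mathcal L,\qquad\int_{s_i}^{s_i'}\bar a\le b_i-\kappa .$$

If every window is of one of the first two kinds, then (R) holds with $\bar a=a^*$ and places no restriction on the $b_i$.

**Theorem 2.3.** *Assume in addition (R). For any multipliers as in Theorem 2.2 there is a price $\pi\in L^\infty(0,T)$ with the following properties.*

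- **(2.3-a)** *Complementary slackness: $\int\pi\,(a-a^*)\le0$ for all $a\in\mathcal B$.*
- **(2.3-b)** *Hamiltonian maximum: for a.e. $t$, $u^*(t)$ maximizes $H(t,v)-\pi(t)\chi(v)$ over $v\in U$.*
- **(2.3-c)** *Hamiltonian constancy: $H(t,u^*(t))-\pi(t)a^*(t)$ is a.e. constant on each $G_j$.*
- **(2.3-d)** *Bound: $\|\pi\|_\infty\le3\big(\|H_0\|_\infty+\|H_1\|_\infty+\operatorname{Var}H_0+\operatorname{Var}H_1\big)$.*

The bound involves neither the number of windows nor $\kappa$. We next specialize to the problem of [KSCN20]. There, all times are free, processes are defined on $[t_0,t_\nu]$ only and are compared on their common interval, and the budgets are
$$S_k^-\le\int_{t_0}^{t_k}\chi(u)\le S_k^+,\qquad k=1,\dots,\nu .$$

**Corollary 2.4.** *Under our assumptions on the data, a local minimizer of that problem satisfies (2.2-a)–(2.2-d) with $(q,p)=0$ outside $[t_0^*,t_\nu^*]$. Moreover, for some $\pi=\sum_k\mu_k\mathbf 1_{[t_0^*,t_k^*]}$,*
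$$H(t,u^*(t))-\pi(t)a^*(t)=\max_{v\in U}\big(H(t,v)-\pi(t)\chi(v)\big)=0\quad\text{a.e.}$$
*Here $\mu_k>0$ only if the bound $S_k^+$ is attained, and $\mu_k<0$ only if $S_k^-$ is attained.*

**Remark 2.5.** The corollary implies the main theorem of [KSCN20], whose statement also uses $f_t$ and $\nabla\ell$. That paper writes each budget as one quadratic inequality.

If $S_k^-<S_k^+$ for all $k$, take $-\pi$ as the adjoint of the on-time and $|\mu_k|/(S_k^+-S_k^-)$ as the multiplier of the $k$th inequality. Condition (2.2-a) strengthens the nontriviality condition there by omitting these quantities. If $S_k^-=S_k^+$ for some $k$, the quadratic has zero gradient. The conditions there then hold for every admissible process, with that multiplier equal to $1$ and all others $0$.

## 3. Proof of the main results

We construct variations in §3.1 and prove Theorem 2.2 in §§3.2–3.3. In §§3.4–3.5 we turn (2.2-e) into a linear program and obtain the price by duality. We use the following standard facts.

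*Lyapunov's theorem* [DU77, Ch. IX]. If $\mu$ is a nonatomic $\mathbb R^n$-valued measure and $\varphi$ is measurable with values in $[0,1]$, then $\mu(E)=\int\varphi\,d\mu$ for some measurable $E$.

*Change of variables and area formula* [Leo09, Ch. 3]. Let $w:[0,T]\to\mathbb R$ be absolutely continuous, $m$ bounded and Borel, and $\varphi\ge0$ Borel. Then
$$\int_s^{s'}m(w)\dot w=\int_{w(s)}^{w(s')}m(c)\,dc,\tag{1}$$
$$\int\varphi|\dot w|=\int_{\mathbb R}\sum_{t\in w^{-1}(c)}\varphi(t)\,dc.\tag{2}$$

*Ekeland's principle* [Eke74]. Let $\Phi\ge0$ be continuous on a complete metric space, with $\Phi(y_0)\le n^{-2}$. Then some $y$ within distance $1/n$ of $y_0$ minimizes $\Phi+\operatorname{dist}(\cdot,y)/n$.

*Sum rule* [ET76, Ch. I]. On a Banach space, the subdifferential of a sum of finitely many continuous convex functions and the indicator of a closed convex set is the sum of their subdifferentials.

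### 3.1. Variations along level sets

**Lemma 3.1.** *Let $a_0,a_1\in\mathcal B$ and $w(t)=\int_0^t(a_1-a_0)$.*

*(i) If $m:\mathbb R\to[0,1]$ is Borel, the integral of $a_0+m(w)\dot w$ over any interval lies between those of $a_0$ and $a_1$. In particular, this function belongs to $\mathcal B$.*

*(ii) For $F\in L^1(0,T;\mathbb R^n)$ and $\varepsilon\in(0,1)$ there is a measurable set $E$ such that*
$$a_0+\mathbf 1_E\dot w\in\mathcal B,\qquad\int_EF=\varepsilon\int F,\qquad\sup_t\Big|\int_0^t(\mathbf 1_E-\varepsilon)F\Big|\le\varepsilon^2 .$$

*Proof.* By (1), $\int_s^{s'}m(w)\dot w$ lies between $0$ and $w(s')-w(s)$. This proves (i).

For (ii), partition $[0,T]$ into finitely many intervals $Q$ with $\int_Q|F|\le\varepsilon^2$, and let $\hat F=(F\mathbf 1_Q)_Q$. The last two assertions follow if $\int_E\hat F=\varepsilon\int\hat F$.

Put $W=\{\dot w\ne0\}$ and define a Borel vector measure on $\mathbb R$ by
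$$\mu(A)=\int_{W\cap w^{-1}(A)}\hat F .$$
Since $\dot w=0$ a.e. on each level set of $w$, this measure has no point masses and is therefore nonatomic. Lyapunov's theorem gives a Borel set $A$ with $\mu(A)=\varepsilon\mu(\mathbb R)$. It also gives $E_0\subset W^c$ with $\int_{E_0}\hat F=\varepsilon\int_{W^c}\hat F$.

Let $E=E_0\cup(W\cap w^{-1}(A))$. Then $\int_E\hat F=\varepsilon\int\hat F$. Moreover $\mathbf 1_E\dot w=\mathbf 1_A(w)\dot w$, so (i) applies. ∎

### 3.2. Transformation of (OCP)

We use the time change of Dubovitskii and Milyutin [DM65]. After a cutoff away from the graph of $x^*$, we may assume that the bounds and uniform continuity imposed on $f$ are global.

Fix $N\ge1$. Let $\mathcal V$ be the set of pairs $\omega=(z,v)$ as in (2.2-e) with $z\le N$, metrized by the measure of $\{\omega\ne\omega'\}$. This space is complete: a Cauchy sequence has a subsequence that is eventually constant at a.e. $t$, and the constraints pass to the limit by dominated convergence.

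For $\xi\in\mathbb R^d$ and $\omega\in\mathcal V$, let $Z=(\rho,X)$ solve
$$\dot Z=\mathbf f(Z,\omega):=z\,\big(1,f(\rho,X,v)\big),\qquad Z(0)=(0,\xi).$$
Put $\tau_k=t_k^*$ for $k\notin\mathcal F$, and let $\tau_k$ vary near $t_k^*$ for $k\in\mathcal F$. For $y=(\xi,\tau,\omega)$ define
$$\Gamma(y)=(Z(\tau_k))_k,\qquad\mathcal J(y)=\ell(\Gamma(y))+\lambda\int_{\tau_0}^{\tau_\nu}z\chi(v).$$
We use the sum metric on these triples. The minimizer corresponds to $y^*=(x^*(0),t^*,(1,u^*))$.

**Lemma 3.2.** *On a small closed ball about $y^*$, the conditions $h(\Gamma(y))=0$ and $g(\Gamma(y))\le0$ imply $\mathcal J(y)\ge\mathcal J(y^*)$.*

*Proof.* The function $\rho$ is nondecreasing, maps $[0,T]$ onto itself, and fixes every point outside $G$. Take $v$ Borel, let $\rho^-(t)=\min\rho^{-1}(\{t\})$, and put
$$u=v\circ\rho^-,\qquad x=X\circ\rho^-,\qquad t_k=\rho(\tau_k).$$
We have $\rho^-(\rho(s))=s$ outside the intervals of constancy of $\rho$, and $z=0$ a.e. on those intervals. Hence $x\circ\rho=X$. By (1), $x$ solves the state equation and
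$$\int_{\rho(s)}^{\rho(s')}\chi(u)=\int_s^{s'}z\chi(v).$$
The map $\rho$ fixes the prescribed times and constant endpoints, and sends each variable endpoint $t_k^*$ to $t_k$. So all budgets hold, $\gamma=\Gamma(y)$, and $J=\mathcal J(y)$.

By Gronwall's inequality, $Z(s)\to(s,x^*(s))$ uniformly as $y\to y^*$. Since $x^*$ and the primitive of $a^*$ are Lipschitz, the process lies in the neighborhood of Definition 2.1 when the ball is small. ∎

### 3.3. Proof of Theorem 2.2

**Penalization.** On the ball of Lemma 3.2, the function
$$\Phi_n=\Big[\big((\mathcal J-\mathcal J(y^*)+n^{-2})^+\big)^2+|h(\Gamma)|^2+|g(\Gamma)^+|^2\Big]^{1/2}$$
is continuous and positive, and $\Phi_n(y^*)=n^{-2}$. Let $y_n=(\xi_n,\tau^n,\omega_n)$, with $\omega_n=(z_n,v_n)$ and trajectory $Z_n$, be given by Ekeland's principle. It is interior to the ball for large $n$. Evaluating at $y_n$, define the unit vector
$$(\eta_n,\alpha_n,\beta_n)=\big((\mathcal J-\mathcal J(y^*)+n^{-2})^+,\,h(\Gamma),\,g(\Gamma)^+\big)/\Phi_n .$$
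Let $L_n=\eta_n\ell+\langle\alpha_n,h\rangle+\langle\beta_n,g\rangle$. To first order, increments of $\Phi_n$ at $y_n$ equal those of $L_n(\Gamma)+\eta_n\lambda\int_{\tau_0}^{\tau_\nu}z\chi(v)$.

Put $A_n=\mathbf f_Z(Z_n,\omega_n)$. Let $P_n=(q_n,p_n)$ solve
$$\dot P_n=-A_n^\top P_n,\qquad P_n(T+)=0,\qquad\Delta P_n(\tau_k^n)=\partial_kL_n(\Gamma(y_n)),$$
where $\partial_k$ is the gradient in $(t_k,x(t_k))$. Write
$$H^n(t,v)=q_n(t)+\langle p_n(t),f(Z_n(t),v)\rangle-\eta_n\lambda\mathbf 1_{[\tau_0^n,\tau_\nu^n]}(t)\chi(v).$$

**Variation of the control.** Fix $\omega=(z,v)\in\mathcal V$ and $\zeta\in\mathbb R^d$, and put $\phi=\mathbf f(Z_n,\omega)-\mathbf f(Z_n,\omega_n)$. Apply Lemma 3.1(ii) with $a_0=z_n\chi(v_n)$, $a_1=z\chi(v)$ and
$$F=\big(1,\ \phi,\ a_1-a_0,\ ((z-z_n)\mathbf 1_{G_j})_j\big).$$
Let $\omega^\varepsilon$ equal $\omega$ on $E$ and $\omega_n$ elsewhere. Then $\omega^\varepsilon\in\mathcal V$ and $|E|=\varepsilon T$.

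The trajectory $Z^\varepsilon$ of $(\xi_n+\varepsilon\zeta,\omega^\varepsilon)$ satisfies $\|Z^\varepsilon-Z_n\|_\infty=O(\varepsilon)$. Hence
$$\dot Z^\varepsilon-\dot Z_n=A_n(Z^\varepsilon-Z_n)+\mathbf 1_E\phi+R_\varepsilon,$$
where $R_\varepsilon$ is uniformly $o(\varepsilon)$ off $E$ and $O(\varepsilon)$ on $E$. Thus $\|R_\varepsilon\|_1=o(\varepsilon)$. Lemma 3.1(ii) and Gronwall's inequality give $Z^\varepsilon=Z_n+\varepsilon Y+o(\varepsilon)$ uniformly, where
$$\dot Y=A_nY+\phi,\qquad Y(0)=(0,\zeta).$$
Differentiating $\langle P_n,Y\rangle$ and summing its jumps yields
$$\sum_k\langle\partial_kL_n,Y(\tau_k^n)\rangle=-\langle p_n(0-),\zeta\rangle-\int\langle P_n,\phi\rangle .$$
Divide Ekeland's inequality by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives
$$\langle p_n(0-),\zeta\rangle+\int\big(zH^n(t,v)-z_nH^n(t,v_n)\big)\le\frac{|\zeta|+T}{n}.\tag{3}$$

**Variation of a time in $K$.** Let $k\in\mathcal F$, write $s=\tau_k^n$, and fix $\bar v\in U\setminus\{0\}$. Near $s$ we have $z_n=1$. Move $\tau_k^n$ to $s+\delta$, and on $[s,s+\delta]$ replace $v_n$ by $\tilde v=\chi(v_n)\bar v$. The on-times are unchanged, and $y_n$ moves by at most $2\delta$.

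Let $B$ and $\tilde B$ be the integrals over $[s,s+\delta]$ of $\mathbf f(Z_n(s),(1,v_n(t)))$ and $\mathbf f(Z_n(s),(1,\tilde v(t)))$. Up to $o(\delta)$, the $k$th component of $\Gamma$ changes by $\tilde B$, and the state at time $s+\delta$ changes by $\tilde B-B$. So $L_n(\Gamma)$ changes by
$$\langle\Delta P_n(s),\tilde B\rangle-\langle P_n(s+),\tilde B-B\rangle+o(\delta).$$
Adding the change in the running cost, we obtain
$$\int_s^{s+\delta}\big(H^n(s+,v_n(t))-H^n(s-,\tilde v(t))\big)dt\ge-\frac{2\delta}n+o(\delta).$$
Since $v_n$ and $\tilde v$ vanish together,
$$\max\Big\{H^n(s+,0)-H^n(s-,0),\ \sup_{v\ne0}H^n(s+,v)-H^n(s-,\bar v)\Big\}\ge-\frac2n.\tag{4}$$
Next move $\tau_k^n$ to $s-\delta$ and make the same replacement on $[s-\delta,s]$. With $B,\tilde B$ taken over this interval, the $k$th component changes by $-B$ and the state at $s$ by $\tilde B-B$, up to $o(\delta)$. This gives (4) with $s+$ and $s-$ interchanged.

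**Passage to the limit.** Along a subsequence, $(\eta_n,\alpha_n,\beta_n)$ tends to a unit vector $(\eta,\alpha,\beta)$ that satisfies $\eta\ge0$ and (2.2-b). As $y_n\to y^*$, the $Z_n$ converge uniformly and the $A_n$ converge in $L^1$. Hence $P_n$ converges boundedly, away from the $t_k^*$, to the solution $(q,p)$ of (2.2-c) with the jumps and terminal values in (2.2-d). The values at $0-$ and the one-sided values at the jumps converge as well.

Taking $\omega=(1,u^*)$ in the limit of (3) gives $p(0-)=0$. Taking $\zeta=0$ gives (2.2-e) for $z\le N$. Passing to the limit in (4) and its counterpart, and then optimizing over $\bar v$, gives
$$\min\{\Delta H_0(t_k^*),\Delta H_1(t_k^*)\}\le0\le\max\{\Delta H_0(t_k^*),\Delta H_1(t_k^*)\},$$
which is (2.2-f).

Finally, let $N\to\infty$ along a subsequence for which the unit multipliers converge. Since $(q,p)$ depends linearly on them, all conditions persist, and (2.2-e) holds for every clock rate. If $\eta>0$, divide by $\eta$. ∎

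### 3.4. Reduction to a linear program

The functions $H(\cdot,v)$ are piecewise Lipschitz, uniformly in $v$. So are $H_0$ and $H_1$. For every $\varepsilon>0$ there is therefore a step function $v_\varepsilon$ with values in $U\setminus\{0\}$ and $H(t,v_\varepsilon(t))\ge H_1(t)-\varepsilon$ a.e. Define
$$\tilde H_0=\begin{cases}H_0&\text{off }G,\\ \operatorname{ess\,sup}_{G_j}H_0&\text{on }G_j,\end{cases}\qquad
\Lambda(t)=\begin{cases}[0,1]&\text{off }G,\\ [0,\infty)&\text{on }G.\end{cases}$$
Put $\sigma=H_1-\tilde H_0$ and
$$\mathcal R=\Big\{a\in\mathcal B:\ a(t)\in\Lambda(t)\text{ a.e., and }\int_{G_j}a\le|G_j|\text{ for all }j\Big\}.$$

**Lemma 3.3.** *We have $H(t,u^*(t))=\tilde H_0(t)+\sigma(t)a^*(t)$ a.e. Moreover,*
$$\int\sigma\,(a-a^*)\le0\tag{5}$$
*for every bounded $a\in\mathcal R$ that is $\{0,1\}$-valued off $G$.*

*Proof.* Take such an $a$ and $\varepsilon>0$. On each $G_j$ choose a bounded $a^{\rm off}\ge0$, vanishing outside $\{H_0>\tilde H_0-\varepsilon\}$, with $\int_{G_j}(a+a^{\rm off})=|G_j|$. Then $z=a+a^{\rm off}$ on $G$, extended by $1$, is a clock rate.

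The $t_k^*$ cut $G$ into finitely many open intervals. On each, apply Lyapunov's theorem with $\varphi=a/z$, taken to be $0$ where $z=0$. This gives a set $E$ such that $z\mathbf 1_E$ and $a$ have the same integrals against $1$ and $H_1-H_0$ on each interval. Off $G$, let $\mathbf 1_E=a$. None of these intervals contains a window endpoint, so $z\mathbf 1_E\in\mathcal B$.

Condition (2.2-e) with $v=\mathbf 1_Ev_\varepsilon$ now gives
$$\int H(t,u^*)\ge\int\big((z-a)H_0+aH_1\big)-\varepsilon T\ge\int(\tilde H_0+\sigma a)-2\varepsilon T .$$
Let $\varepsilon\downarrow0$. Since $H(t,u^*)\le\tilde H_0+\sigma a^*$ a.e., the choice $a=a^*$ proves the first assertion, and (5) follows. ∎

The next lemma removes the restriction to the values $0$ and $1$. It is the only place where (R) is used.

**Lemma 3.4.** *Under (R), inequality (5) holds for every $a\in\mathcal R$.*

*Proof.* Count the inequalities $\int_{G_j}a\le|G_j|$ among the budgets. Enlarge $\mathcal A$ to contain $0$, $T$, the $t_k^*$ and the endpoints of the $G_j$.

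Suppose that $a\in\mathcal R$ violates (5). Since $\bar a\in\mathcal R$, we may move $a$ slightly towards $\bar a$ and assume that it meets all budgets of the third kind in (R) with a common positive margin. Put $w(t)=\int_0^t(a-a^*)$.

*Choice of a level.* By (2),
$$0<\int\sigma\dot w=\int_{\mathbb R}\sum_{t\in w^{-1}(c)}\sigma(t)\operatorname{sgn}\dot w(t)\,dc .$$
Also by (2), almost every level set is finite and avoids both $\{\dot w=0\}$ and any given null set. So there is a nonempty finite level set $w^{-1}(c)=\{\theta_l\}_l$, disjoint from $\mathcal A$, such that:

- each $\theta_l$ is a Lebesgue point of $a^*$, and $a(\theta_l)\in\Lambda(\theta_l)$;
- $\dot w(\theta_l)$ exists and equals $a(\theta_l)-a^*(\theta_l)\ne0$;
- with $e_l=\operatorname{sgn}\dot w(\theta_l)$, we have $\sum_le_l\sigma(\theta_l)>0$.

If $e_l=-1$, then $a^*(\theta_l)=1$. If $e_l=1$ and $\theta_l\notin G$, then $a^*(\theta_l)=0$.

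*A simultaneous needle variation.* Choose $M$ with $M|\dot w(\theta_l)|\ge2$ for all $l$. For small $\delta>0$, the Lebesgue point property gives a set $E_\delta\subset[M\delta,(M+2)\delta]$ of measure $\delta$ such that $a^*=a^*(\theta_l)$ on $\theta_l+e_lE_\delta$ for every $l$. Put
$$D(t)=\operatorname{dist}(t,\{w\le c\}),\qquad w_\delta(t)=|E_\delta\cap[0,D(t)]|,\qquad a_\delta=a^*+\dot w_\delta .$$
Near $\theta_l$ we have $D(t)=(e_l(t-\theta_l))^+$. Wherever $D$ is positive, it is the distance to one of the $\theta_l$. Thus $\dot w_\delta=e_l$ on $\theta_l+e_lE_\delta$, and $\dot w_\delta=0$ elsewhere, a.e.

It follows that $a_\delta$ is bounded, takes values in $\Lambda(t)$, and is $\{0,1\}$-valued off $G$. Since $\sigma$ is continuous at each $\theta_l$,
$$\int\sigma(a_\delta-a^*)=\delta\sum_le_l\sigma(\theta_l)+o(\delta)>0 .$$
This contradicts Lemma 3.3, provided that $a_\delta$ meets all budgets for small $\delta$.

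*Verification of the budgets.* Suppose that, along a sequence $\delta\downarrow0$, the function $a_\delta$ violates a budget $(s,s',b)$ depending on $\delta$. Let $S=b-\int_s^{s'}a^*$. Since $a^*$ and $a$ meet this budget,
$$\max\{0,\,w(s')-w(s)\}\le S<w_\delta(s')-w_\delta(s)\le\delta.\tag{6}$$
In particular,
$$D(s')>D(s),\qquad D(s')>M\delta,\qquad D(s)<(M+2)\delta .$$
Pass to a subsequence on which $s$ and $s'$ converge. The last two inequalities give $\lim w(s)\le c\le\lim w(s')$, and (6) forces both limits to equal $c$. Hence $s\to\theta_l$ and $s'\to\theta_{l'}$ for some $l,l'$.

The margin of $a$ in this budget is $S-(w(s')-w(s))$, which tends to $0$. So eventually the window is not of the third kind. Eventually it has no endpoint in $\mathcal A$ either. Therefore $|s'-s|\in\mathcal L$. As $\mathcal L$ is finite, eventually
$$s-\theta_l=s'-\theta_{l'}.$$

If $e_l=e_{l'}$, this gives $D(s)=D(s')$, a contradiction. If $e_l=-e_{l'}$, then $D(s')>0$ gives $D(s)=0$, so $w(s)\le c$. But then, for small $\delta$,
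$$w(s')-w(s)\ge w(s')-c\ge\tfrac12|\dot w(\theta_{l'})|\,D(s')>\delta,$$
which contradicts (6). ∎

### 3.5. Construction of the price

We need an error bound of the kind known for finite linear systems [Hof52], with a constant independent of the windows. For $a\in L^1$ put
$$V_0(a)=\int\operatorname{dist}(a(t),\Lambda(t))\,dt,\qquad V_j(a)=\Big(\int_{G_j}a-|G_j|\Big)^+\quad(j\ge1),$$
and let $V=V_0+\sum_{j\ge1}V_j$.

**Lemma 3.5.** *For every $a\in\mathcal B$ there is $\tilde a\in\mathcal R$ with $\sup_t|\int_0^t(a-\tilde a)|\le V(a)$.*

*Proof.* Take Borel representatives and let $w(t)=\int_0^t(a-a^*)$. Define
$$\varphi(t)=\frac{\operatorname{dist}(a(t),\Lambda(t))}{|a(t)-a^*(t)|},$$
with $0/0=0$. Since $\Lambda(t)$ is an interval containing $a^*(t)$, we have $0\le\varphi\le1$. Moreover, $a^*(t)+\mu\,(a(t)-a^*(t))\in\Lambda(t)$ whenever $0\le\mu\le1-\varphi(t)$.

Let $\psi$ be a Borel majorant of $c\mapsto\sum_{t\in w^{-1}(c)}\varphi(t)$ that equals it a.e. By (2), $\int_{\mathbb R}\psi=V_0(a)$.

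If $G_j=(s,s')$ and $V_j(a)>0$, then $w(s')-w(s)\ge V_j(a)$. In that case let $C_j=[w(s),w(s)+V_j(a)]$, and otherwise let $C_j=\emptyset$. Put
$$m=\Big(1-\psi-\sum_j\mathbf 1_{C_j}\Big)^+,\qquad\tilde a=a^*+m(w)\dot w .$$

Lemma 3.1(i) gives $\tilde a\in\mathcal B$. Since $m(w(t))\le1-\varphi(t)$, we have $\tilde a(t)\in\Lambda(t)$ a.e. The inequality $\int_{G_j}\tilde a\le|G_j|$ follows from Lemma 3.1(i) if $V_j(a)=0$. Otherwise it follows from (1), because $m=0$ on $C_j$. Thus $\tilde a\in\mathcal R$. Finally, by (1),
$$\Big|\int_0^t(a-\tilde a)\Big|=\Big|\int_0^{w(t)}(1-m(c))\,dc\Big|\le\int_{\mathbb R}\psi+\sum_j|C_j|=V(a).\qquad∎$$

*Proof of Theorem 2.3.* Let $C=\|\sigma\|_\infty+\operatorname{Var}\sigma$. For $a\in\mathcal B$, Lemmas 3.4 and 3.5 and integration by parts give
$$\int\sigma(a-a^*)\le\int\sigma(a-\tilde a)\le CV(a).$$
So $a^*$ minimizes $CV(a)-\int\sigma a$ over $\mathcal B$. Each summand of $V$ is convex and $1$-Lipschitz on $L^1$. The sum rule gives
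$$\sigma=\pi+\vartheta+\sum_jc_j\mathbf 1_{G_j},$$
where $\pi$ satisfies (2.3-a), $\vartheta\in C\,\partial V_0(a^*)$, and $c_j\in[0,C]$. Also $c_j=0$ unless $a^*=1$ a.e. on $G_j$.

We have $|\vartheta|\le C$. Since $V_0$ vanishes on all integrable selections of $\Lambda$, the number $\vartheta(t)$ is normal to $\Lambda(t)$ at $a^*(t)$ for a.e. $t$. Consequently, a.e.,
$$\sigma-\pi\ge0\text{ on }\{a^*=1\},\qquad\sigma-\pi\le0\text{ on }\{a^*=0\},\qquad(\sigma-\pi)a^*=c_j\text{ on }G_j .$$
For a.e. $t$ and all $v\in U$, these signs and Lemma 3.3 yield
$$H(t,v)-\pi\chi(v)\le\tilde H_0+(\sigma-\pi)\chi(v)\le\tilde H_0+(\sigma-\pi)a^*=H(t,u^*)-\pi a^* .$$
This proves (2.3-b). It also proves (2.3-c), since $\tilde H_0$ is constant on $G_j$.

Finally, $\|\pi\|_\infty\le3C$. Replacing $H_0$ on an interval by its essential supremum there increases neither its supremum norm nor its variation, so (2.3-d) follows. ∎

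*Proof of Corollary 2.4.* After translating time, choose $[0,T]$ slightly larger than $[t_0^*,t_\nu^*]$ on both sides. Extend $u^*$ by $0$ and $x^*$ by the state equation. Nearby admissible processes restrict to nearby admissible processes with the same cost, so the extension is a local minimizer of (OCP).

Take $K=\{0,T\}$, so that $G=(0,T)$. Hypothesis (R) holds because there are finitely many windows. By Farkas' lemma, (2.3-a) gives the stated form of $\pi$ and the signs of the $\mu_k$. After $t_\nu^*$ we have $p=0$ and $q=\pi=0$, so the constant in (2.3-c) is zero. Before $t_0^*$ we have $p=0$ and $\pi=0$, and hence $q=0$ there too. ∎

## 4. Examples

In all the examples, $\nu=1$, $t_0=0$ is prescribed, $\lambda=1$, and the only constraint on $\gamma$ is $x(0)=0$. Conditions (2.2-a), (2.2-c) and (2.2-d) then force $\eta=1$, since $\eta=0$ would give $p=0$ and $\alpha=0$. Except in Example 4.5, $t_1=T$ is prescribed, so $\sigma=H_1-H_0$. Except in Example 4.1, $U=\{0,1\}$.

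**Example 4.1 (an exact duty cycle).** Let $T\ge2$ be an integer, and require on-time exactly $S\in(0,1)$ in every window of length $1$. There is no Slater point, but (R) holds. The set $\mathcal B$ consists of the $1$-periodic functions of mean $S$. So (2.3-a) says that $\sum_{j=0}^{T-1}\pi(t+j)$ equals a constant $\mu$ for a.e. $t\in(0,1)$.

By (2.3-b), for a.e. such $t$, the control is on at $t,t+1,\dots,t+T-1$ if $\sum_j\sigma(t+j)>\mu$. It is off at these times if the sum is less than $\mu$. This rule holds for any dynamics allowed in §2.

**Example 4.2 (the price need not have bounded variation).** Let $T=2$, $\dot x=(1+t)u$ and $\ell=-x(2)$. Then $p=1$ and $\sigma(t)=t$. Choose $E\subset(0,1)$ such that both $E$ and its complement have positive measure in every subinterval. Put $u^*(t)=\mathbf 1_E(t)$ and $u^*(t+1)=1-\mathbf 1_E(t)$ for $t\in(0,1)$.

Require the on-time in each window $[t,t+1]$ to equal that of $u^*$. Differentiation gives $u(t+1)-u(t)=1-2\cdot\mathbf 1_E(t)$, so $u^*$ is the only admissible control.

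As in Example 4.1, every price satisfies $\pi(t)+\pi(t+1)=\mu$ for a constant $\mu$. Then (2.3-b) gives, a.e. in $(0,1)$,
$$\pi(t)\le\min\{t,\mu-t-1\}\ \text{ on }E,\qquad\pi(t)\ge\max\{t,\mu-t-1\}\ \text{ off }E.$$
No representative of $\pi$ is continuous at more than one point of $(0,1)$. A finite signed measure on the windows would produce a price of bounded variation. Theorem 2.3 is therefore false with measure multipliers in place of $\pi$.

**Example 4.3 (finiteness in (R) is needed).** Let $T=1$, $\dot x=2u$ and $\ell=-x(1)$, so that $\sigma=1$. On every interval with rational endpoints, allow on-time at most half its length. By Lebesgue's differentiation theorem, only $u^*=0$ is admissible.

Condition (2.3-b) requires $\pi\ge1$, which contradicts (2.3-a) for $a\equiv\frac12\in\mathcal B$. Thus neither $\mathcal A$ nor $\mathcal L$ may be allowed to be countable. Theorem 2.2 still applies.

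**Example 4.4 (unions of two intervals).** Let $T=2$, $\dot x=(t-1)u$ and $\ell=x(2)^2$. Require on-time exactly $\delta$ in $Q\cup Q'$ whenever $Q\subset[0,1]$ and $Q'\subset[1,2]$ are intervals of a common length $\delta$. Then $u(s)+u(s')=1$ for a.e. $(s,s')\in[0,1]\times[1,2]$. The only admissible controls are $\mathbf 1_{[0,1]}$ and $\mathbf 1_{[1,2]}$. Both have cost $5/4$, so both are global minimizers.

At $u^*=\mathbf 1_{[1,2]}$ we have $p=-1$, and
$$\int\big(H(t,\mathbf 1_{[0,1]}(t))-H(t,u^*(t))\big)\,dt=1 .$$
So Theorem 2.2 fails if windows may be unions of two intervals.

**Example 4.5 (a free time in $K$).** Let $T=2$, let $t_1$ be free, and take $\dot x=u$ and $\ell=t_1-3x(t_1)$. Impose the single budget $\int_1^2\chi(u)\le0$. The minimizer is $t_1^*=1$, $u^*=\mathbf 1_{[0,1]}$. Here $\Delta H_0(1)=1$ and $\Delta H_1(1)=-1$, in agreement with (2.2-f).

Every price vanishes on $(0,1)$, and the maximized Hamiltonian drops from $1$ to $0$ at $t_1^*$. Thus (2.2-f) cannot be replaced by continuity of the Hamiltonian.
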